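# A short proof of the efficiency of nonlinear shrinkage for large integrated covariance matrices

Claude

*Autonomous unpublished manuscript*

## Summary

Lam, Feng and Hu estimate a large integrated covariance matrix by splitting a sample of self-normalized returns. Their main theorem states that, for driftless prices with deterministic volatility, constant correlations and eigenvalues bounded away from zero and infinity, a suitable split is asymptotically as efficient as an ideal estimator whose loss is not negligible. We give a short, self-contained proof. It covers almost sure convergence, the Frobenius and inverse Stein losses, any fixed number of splits, and every positive finite limiting ratio of dimension to sample size. The main step is one integration by parts on the orthogonal group; no limiting spectral law, resolvent or shrinkage formula is used. When the ratio exceeds one, the ideal estimator depends on the basis chosen for a null space. We make the rotation-equivariant choice, and show that the theorem can fail for an arbitrary choice.

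*Some key words*: Data splitting; Efficiency loss; High dimension; Integration by parts; Realized covariance; Rotation equivariance.

## 1. Introduction

When the number of assets $p$ is comparable to the number of intraday returns $n$, the spectrum of a realized covariance matrix is too dispersed. Nonlinear shrinkage keeps the sample eigenvectors and corrects the eigenvalues (Ledoit & Wolf, 2012). The correction can be made without a formula, by taking eigenvectors from one part of the sample and measuring the variances along them in the other (Abadir et al., 2014; Lam, 2016). Lam et al. (2017) carried this idea over to integrated covariance matrices. Their Theorem 2, our subject here, compares the result with an ideal estimator that uses the eigenvectors of the whole sample and knows the true variance $a_i$ along each of them.

The established approach to such comparisons, taken by Lam (2016), is to find the limit of each loss. It requires the limiting sample spectrum, the boundary values of its Stieltjes transform, and the eigenvector formula of Ledoit & Péché (2011); Benaych-Georges (2022) gives a short derivation of the identity behind that formula. Lam et al. (2017) adopt the spectral assumptions of this approach. Their proof is in a supplement that we have not consulted, and we use none of their results.

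The Ledoit–Péché formula describes local averages of the $a_i$ rather than individual values, as Ding et al. (2024) and Bodnar et al. (2026) point out. The ideal losses involve $\sum a_i^2$ and $\sum\log a_i$, so oscillation between neighbouring $a_i$ must also be excluded. Ding et al. (2024) do this through the eigenvector moment flow, and Lin & Pan (2024) through multi-resolvent local laws. Their results are much finer than ours and allow non-Gaussian data. However, their proofs are long, concern data that are not self-normalized, and need spectral regularity conditions that exclude $p/n\to1$.

In this paper we exclude oscillation directly and compute no limits. Rotating two eigenvectors in their plane and integrating by parts shows that most $a_i$ are close to a Lipschitz function of the sample eigenvalues. A Lipschitz function of a matrix changes little when a small fraction of the data is removed. The ideal estimator is therefore nearly diagonal in the eigenbasis of every split, and the theorem follows by orthogonal projection. The only probabilistic estimates that we quote are two standard Gaussian tail bounds.

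The ingredients are classical. The conditional law of the eigenvectors is a variant of that underlying James (1960). Integration by parts in covariance estimation is due to Stein (1986), and on compact groups it is known as the Schwinger–Dyson equation (Collins et al., 2009). Using a bounded score to constrain almost commuting operators has a precedent in free probability (Dabrowski, 2010). Our Lipschitz function is the smoother of Nadaraya (1964) and Watson (1964). We have not seen the inequality in Lemma 2, or its use for this problem, elsewhere.

## 2. Framework and methodology

### 2·1. *Model and self-normalized returns*

Let $W_t$ be a standard Brownian motion in $\mathbb R^p$, and let the log-prices satisfy

$$
\mathrm dX_t=\Theta_t\,\mathrm dW_t,\qquad \Theta_t\Theta_t^{\mathrm T}=\gamma_t^2\Phi,\qquad \operatorname{tr}(\Phi)=p\qquad(0\le t\le1). \tag{1}
$$

The integrated covariance matrix is $\Sigma_p=\theta\Phi$, where $\theta=\int_0^1\gamma_t^2\,\mathrm dt$. Prices are recorded at times $0=\tau_0<\dots<\tau_n=1$, giving returns $\Delta X_\ell=X_{\tau_\ell}-X_{\tau_{\ell-1}}$. Following Zheng & Li (2011), put

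$$
\hat\theta=\frac1p\sum_{\ell=1}^n\|\Delta X_\ell\|^2,\qquad r_\ell=\frac{p^{1/2}\Delta X_\ell}{\|\Delta X_\ell\|},\qquad \check\Phi=\frac1n\sum_{\ell=1}^nr_\ell r_\ell^{\mathrm T}=PDP^{\mathrm T}.
$$

Here $P$ is orthogonal and $D$ is diagonal with entries $\lambda_1\le\dots\le\lambda_p$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

### 2·2. *Data-splitting and ideal estimators*

For an orthogonal matrix $Q$, let $\pi_Q(N)=Q\operatorname{diag}(Q^{\mathrm T}NQ)Q^{\mathrm T}$. In the Frobenius inner product, this is the orthogonal projection onto the matrices that are diagonal in the basis $Q$. If $N$ is symmetric, any interval containing its eigenvalues also contains those of $\pi_Q(N)$.

The returns are split $M$ times into parts of sizes $n_1$ and $n_2=n-n_1$. For the $j$th split, let $\tilde\Phi_1^{(j)}$ and $\tilde\Phi_2^{(j)}$ be the averages of $r_\ell r_\ell^{\mathrm T}$ over the two parts, and let $Q_j$ be an orthogonal matrix of eigenvectors of $\tilde\Phi_1^{(j)}$. The estimator and the benchmark of Lam et al. (2017) are

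$$
\hat\Sigma=\frac{\hat\theta}{M}\sum_{j=1}^M\pi_{Q_j}(\tilde\Phi_2^{(j)}),\qquad \Sigma_{\mathrm{Ideal}}=\theta\Psi,\qquad \Psi=\pi_P(\Phi).
$$

They are compared through

$$
\operatorname{EffLoss}(\Sigma_p,\hat\Sigma)=1-\frac{L(\Sigma_p,\Sigma_{\mathrm{Ideal}})}{L(\Sigma_p,\hat\Sigma)},
$$

where $L(\Sigma,N)$ is either the squared Frobenius loss $\|N-\Sigma\|_{\mathrm F}^2$ or the inverse Stein loss $\operatorname{tr}(\Sigma N^{-1})-\log\det(\Sigma N^{-1})-p$.

Let $A=P^{\mathrm T}\Phi P$ and $a_i=A_{ii}$. The two losses of $\Sigma_{\mathrm{Ideal}}$ are, respectively,

$$
\theta^2\Big(\|\Phi\|_{\mathrm F}^2-\sum_ia_i^2\Big),\qquad \sum_i\log a_i-\log\det\Phi. \tag{2}
$$

## 3. Asymptotic theory

We work under the following conditions.

*Assumption* 1. In (1), $\gamma_t$ and $\Phi$ are nonrandom. For a constant $K$, the values $\gamma_t^2$ and the eigenvalues of $\Phi$ lie in $[K^{-1},K]$.

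*Assumption* 2. The observation times and the splits are independent of the prices. Each $Q_j$ is selected using only the first part of its split.

*Assumption* 3. The number $M$ is fixed, $p/n\to c\in(0,\infty)$, $n_2/n\to0$ and $n_2/\log n\to\infty$.

These follow from the hypotheses of Theorem 2 of Lam et al. (2017). Their benchmark is defined through the factorization in (1), and their Assumption 2 gives the zero drift and our Assumption 1. Our Assumption 2 is contained in their Assumption 3 and their construction of the estimator. They require $n_1/n\to1$, and their condition $\sum pn_2^{-5}<\infty$ makes $n_2$ at least of order $p^{1/5}$. We do not need their bound on the spacing of observations or their condition on the shape of the limiting population spectrum.

If $c>1$, a positive fraction of the columns of $P$ lie in the null space of $\check\Phi$. The benchmark is not defined until these columns are specified, and Lam et al. (2017) leave them open.

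*Convention*. If $c>1$ then, given the data, the columns of $P$ in the null space of $\check\Phi$ form a uniformly distributed orthonormal basis of that space.

This is the only rotation-equivariant rule, because the orthogonal maps that fix every return act transitively on such bases. Section 4 shows that some restriction is necessary. We impose none on $P$ when $c\le1$, and none on the $Q_j$ beyond Assumption 2.

Put $\theta_\ell=\int_{\tau_{\ell-1}}^{\tau_\ell}\gamma_t^2\,\mathrm dt$ and $y_\ell=\theta_\ell^{-1/2}\Delta X_\ell$. Given the times and the splits, the $y_\ell$ are independent $N(0,\Phi)$ vectors. Define

$$
S=\frac1n\sum_{\ell=1}^ny_\ell y_\ell^{\mathrm T},\qquad \Psi_j=\pi_{Q_j}(\Phi),\qquad \bar\Psi=\frac1M\sum_{j=1}^M\Psi_j,\qquad \kappa=K(2+c^{1/2})^2.
$$

The first lemma collects routine estimates. Its last assertion plays the role of Lemma 1 of Lam et al. (2017).

**Lemma 1.** *Under Assumptions 1–3, almost surely $\|S\|\le\kappa$ and $\|\check\Phi\|\le\kappa$ for all large $n$, and*

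$$
\|S-\check\Phi\|\to0,\qquad \max_j\|\check\Phi-\tilde\Phi_1^{(j)}\|_{\mathrm F}=o(p^{1/2}),\qquad \|\hat\Sigma-\theta\bar\Psi\|\to0.
$$

We measure the oscillation of the $a_i$ by

$$
\mathcal E_\eta=\sum_{i,k}w_{ik}(a_i-a_k)^2,\qquad w_{ik}=\frac1{\eta+|\lambda_i-\lambda_k|}\qquad(\eta>0).
$$

**Lemma 2.** *Let Assumptions 1–3 hold. Suppose that, given the data, $P$ is uniformly distributed over the orthogonal matrices satisfying $\check\Phi=PDP^{\mathrm T}$. Then for each fixed $\eta>0$, almost surely,*

$$
\mathcal E_\eta\le K^2np^{1/2}\|\Phi-\Psi\|_{\mathrm F}+o(p^2).
$$

The leading term is $O(p^2)$ and does not depend on $\eta$. Since $1/|x|$ is not integrable at zero, such a bound forces nearby eigenvalues to carry similar values of $a_i$. The next lemma, which is deterministic, makes this precise.

**Lemma 3.** *Let $0\le\lambda_1\le\dots\le\lambda_p\le\kappa$, $a_1,\dots,a_p\in[K^{-1},K]$ and $\eta>0$. There is a function $f:\mathbb R\to[K^{-1},K]$, with Lipschitz constant at most $K/\eta$, such that*

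$$
\Big\{\sum_i|a_i-f(\lambda_i)|\Big\}^2\le\frac{2\kappa\,\mathcal E_\eta}{\log(1+2\kappa/\eta)}.
$$

These lemmas yield the efficiency theorem.

**Theorem 1.** *Let Assumptions 1–3 hold, adopt the Convention if $c>1$, and let $L$ be either loss.*

(i) *Almost surely, $L(\Sigma_p,\hat\Sigma)\le L(\Sigma_p,\Sigma_{\mathrm{Ideal}})+o(p)$.*

(ii) *If $\liminf p^{-1}\|\Phi-I_p\|_{\mathrm F}^2>0$, then $\limsup\operatorname{EffLoss}(\Sigma_p,\hat\Sigma)\le0$ almost surely.*

(iii) *In particular, $\limsup\operatorname{EffLoss}(\Sigma_p,\hat\Sigma)\le0$ almost surely if the empirical distribution of the eigenvalues of $\Phi$ converges weakly and $p^{-1}L(\Sigma_p,\Sigma_{\mathrm{Ideal}})$ does not converge almost surely to zero.*

Part (iii) is Theorem 2 of Lam et al. (2017), with its asymptotic inequality written as an upper limit. Some authors instead replace the $a_i$ belonging to the null space by their average (Ding et al., 2024). By (2) and Jensen's inequality this can only increase the ideal loss, so the conclusions hold for that benchmark too. All proofs are in the Appendix.

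## 4. An example with more assets than returns

We show that the Convention cannot simply be dropped. Take $p=8n$, $M=1$ and $\gamma_t=1$, and let $\Phi$ have eigenvalues $1/2$ and $3/2$, each of multiplicity $4n$. For any orthogonal $Q$ with columns $q_i$,

$$
\|\Phi-\pi_Q(\Phi)\|_{\mathrm F}^2=2n-\sum_{i=1}^{8n}(q_i^{\mathrm T}\Phi q_i-1)^2,
$$

and each summand lies in $[0,1/4]$.

The null space of $\check\Phi$ meets each eigenspace of $\Phi$ in dimension at least $3n$. Choose orthonormal vectors $u_1,\dots,u_{3n}$ and $v_1,\dots,v_{3n}$ in the two intersections. Let the columns of $P$ include $(u_i\pm v_i)/2^{1/2}$ for $i\le n$, and $u_i,v_i$ for $i>n$. At least $2n$ summands then vanish and at least $4n$ equal $1/4$, so the ideal Frobenius loss lies in $[n/2,n]$.

Construct such vectors also from $\tilde\Phi_1^{(1)}$, but let $Q_1$ include all $6n$ normalized sums and differences. Every matrix diagonal in this basis, including $\hat\Sigma$, has loss at least $3n/2$. Hence $\operatorname{EffLoss}(\Sigma_p,\hat\Sigma)\ge1/3$ for every $n$. Spreading the two eigenvalues over short intervals changes these constants only slightly.

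## Appendix

### *Proof of Lemma* 1

We condition throughout on the times and the splits. Every almost sure limit below comes from summable bounds for individual $n$, so the dependence between different $n$ is immaterial. We use two standard facts.

(a) Let $z_1,\dots,z_k$ be independent standard normal variables, and let $v_1,\dots,v_k\in[0,K]$ have average one. For each $\epsilon>0$ there is $b=b(\epsilon,K)>0$ such that $\operatorname{pr}(|k^{-1}\sum v_iz_i^2-1|>\epsilon)\le2e^{-bk}$ (Laurent & Massart, 2000, Lemma 1).

(b) The operator norm of a $p\times n$ matrix of independent standard normal variables exceeds $p^{1/2}+n^{1/2}+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

By (a) and the Borel–Cantelli lemma, $\epsilon_n=\max_\ell|p/\|y_\ell\|^2-1|\to0$. Thus $\hat\theta=\sum_\ell\theta_\ell\|y_\ell\|^2/p=\theta+o(1)$, and in the positive-semidefinite order

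$$
(1-\epsilon_n)y_\ell y_\ell^{\mathrm T}\preceq r_\ell r_\ell^{\mathrm T}\preceq(1+\epsilon_n)y_\ell y_\ell^{\mathrm T}. \tag{A1}
$$

Fact (b) with $t=n^{1/2}/2$ gives $\limsup\|S\|<\kappa$. By (A1), $\|S-\check\Phi\|\le\epsilon_n\|S\|\to0$, so $\limsup\|\check\Phi\|<\kappa$ as well.

In the decomposition $\check\Phi=(n_1/n)\tilde\Phi_1^{(j)}+(n_2/n)\tilde\Phi_2^{(j)}$, both terms are positive semidefinite, and hence eventually have norm at most $\kappa$. The second has rank at most $n_2$. Therefore

$$
\|\check\Phi-\tilde\Phi_1^{(j)}\|_{\mathrm F}\le\kappa n_2^{1/2}+\kappa(n_2/n_1)p^{1/2}=o(p^{1/2}).
$$

Finally, let $q$ be a column of $Q_j$. Given $Q_j$, the average of $(q^{\mathrm T}y_\ell)^2/(q^{\mathrm T}\Phi q)$ over the second part is distributed as $\chi^2_{n_2}/n_2$. Since $\sum_nMpe^{-bn_2}<\infty$ for every $b>0$, fact (a) and (A1) give $q^{\mathrm T}\tilde\Phi_2^{(j)}q-q^{\mathrm T}\Phi q\to0$, uniformly over the $Mp$ columns. Hence $\|\pi_{Q_j}(\tilde\Phi_2^{(j)})-\Psi_j\|\to0$ for each $j$, which proves the last assertion. ∎

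### *Proof of Lemma* 2

*The conditional law of $P$.* Put

$$
Y=(y_1,\dots,y_n),\qquad U=P^{\mathrm T}Y,\qquad T=UU^{\mathrm T}/n=P^{\mathrm T}SP,\qquad B=P^{\mathrm T}\Phi^{-1}P.
$$

Self-normalization commutes with orthogonal maps, so $D$ and the $w_{ik}$ are functions of $U$.

If $\Phi=I_p$, then $(OY,OP)$ has the same law as $(Y,P)$ for every fixed orthogonal $O$, and this transformation leaves $U$ unchanged. In that case $P$ is Haar distributed and independent of $U$. The likelihood ratio of a general $\Phi$ to $I_p$ is proportional to $\exp\{-n\operatorname{tr}(BT)/2+n\operatorname{tr}(T)/2\}$. Hence, given $U$, the density of $P$ with respect to Haar measure is proportional to $e^{-V}$, where $V=n\operatorname{tr}(BT)/2$.

*Integration by parts.* Fix $U$. For skew-symmetric $J$, the derivatives of $A$ and $B$ along $Pe^{tJ}$ at $t=0$ are $AJ-JA$ and $BJ-JB$. For $i\ne k$, let $\partial_{ik}$ denote this derivative when $J=e_ke_i^{\mathrm T}-e_ie_k^{\mathrm T}$, where the $e_i$ are the coordinate vectors. With $R=TB-BT$, we have

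$$
\partial_{ik}A_{ik}=a_k-a_i,\qquad \partial_{ik}(a_k-a_i)=-4A_{ik},\qquad \partial_{ik}V=nR_{ik}.
$$

For smooth $g$, the Haar integral of $\partial_{ik}(ge^{-V})$ vanishes by invariance, so

$$
E(\partial_{ik}g-ngR_{ik}\mid U)=0. \tag{A2}
$$

Define the skew-symmetric matrix $\xi$ by $\xi_{ik}=w_{ik}(a_k-a_i)A_{ik}$, and let

$$
Z=\sum_{i\ne k}(\partial_{ik}\xi_{ik}-n\xi_{ik}R_{ik})=\mathcal E_\eta-4\sum_{i\ne k}w_{ik}A_{ik}^2-n\sum_{i\ne k}\xi_{ik}R_{ik}. \tag{A3}
$$

Taking $g=\xi_{ik}Z$ in (A2) and summing gives

$$
E(Z^2\mid U)=-E(\dot Z\mid U),
$$

where the dot denotes $\sum_{i\ne k}\xi_{ik}\partial_{ik}$, that is, the derivative in the direction $J=-2\xi$.

Suppose that $\|T\|\le\kappa$. The following bounds are uniform in $P$ and $U$, with constants that may depend on $\eta$. Since $|\xi_{ik}|\le K|A_{ik}|/\eta$ and $\|A\|\le K$, every column of $J$ has length $O(1)$. Thus $\dot a_i=2e_i^{\mathrm T}AJe_i=O(1)$, and each of $A$, $\xi$, $R$, $\dot A$, $\dot B$ and $\dot R=T\dot B-\dot BT$ has Frobenius norm $O(p^{1/2})$. So does $\dot\xi$, because

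$$
\dot\xi_{ik}=w_{ik}\{(\dot a_k-\dot a_i)A_{ik}+(a_k-a_i)\dot A_{ik}\}.
$$

The three terms on the right of (A3) therefore have derivatives $O(p^2)$, $O(p)$ and $O(np)$, the last two by the Cauchy–Schwarz inequality. It follows that $E(Z^21_{\{\|T\|\le\kappa\}})=O(p^2)$, so $\sum_np^{-4}Z^21_{\{\|T\|\le\kappa\}}$ has finite expectation. By Lemma 1, $\|T\|=\|S\|\le\kappa$ eventually. Hence $Z=o(p^2)$ almost surely.

*The remaining terms of* (A3). First, $\sum_{i\ne k}w_{ik}A_{ik}^2\le K^2p/\eta$. Next,

$$
R_{ik}=(\lambda_i-\lambda_k)B_{ik}+R'_{ik},\qquad R'=(T-D)B-B(T-D),
$$

and $\|R'\|_{\mathrm F}=o(p^{1/2})$ because $\|T-D\|=\|S-\check\Phi\|\to0$. The choice of weights ensures that $|\xi_{ik}(\lambda_i-\lambda_k)|\le K|A_{ik}|$ for every $\eta$. Since $\sum_{i\ne k}A_{ik}^2=\|\Phi-\Psi\|_{\mathrm F}^2$,

$$
\Big|\sum_{i\ne k}\xi_{ik}R_{ik}\Big|\le K\|\Phi-\Psi\|_{\mathrm F}\|B\|_{\mathrm F}+\|\xi\|_{\mathrm F}\|R'\|_{\mathrm F}\le K^2p^{1/2}\|\Phi-\Psi\|_{\mathrm F}+o(p).
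$$

Substitution in (A3) completes the proof. ∎

### *Proof of Lemma* 3

Let $w(x)=(\eta+|x|)^{-1}$ and

$$
f(x)=\frac{\sum_kw(x-\lambda_k)a_k}{\sum_kw(x-\lambda_k)}.
$$

This function is continuous and takes values in $[K^{-1},K]$. Away from the $\lambda_k$, its derivative is $\sum_kw'(x-\lambda_k)\{a_k-f(x)\}/\sum_kw(x-\lambda_k)$. As $|w'|\le w/\eta$, we have $|f'|\le K/\eta$.

Put $s_i=\sum_kw_{ik}$. Jensen's inequality gives $\sum_is_i\{a_i-f(\lambda_i)\}^2\le\mathcal E_\eta$. By the Cauchy–Schwarz inequality, it is therefore enough to show that $\sum_is_i^{-1}\le2\kappa/\log(1+2\kappa/\eta)$.

Read indices modulo $p$, and let $b_h=(p\eta+2\kappa h)^{-1}$ for $h=0,\dots,p-1$. Since $\sum_i|\lambda_{i+1}-\lambda_i|\le2\kappa$, the triangle inequality gives $\sum_i(\eta+|\lambda_{i+h}-\lambda_i|)\le b_h^{-1}$. By the Cauchy–Schwarz inequality again,

$$
s_i^{-1}\Big(\sum_hb_h\Big)^2\le\sum_hb_h^2(\eta+|\lambda_{i+h}-\lambda_i|).
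$$

Summing over $i$ yields $\sum_is_i^{-1}\le(\sum_hb_h)^{-1}$. Finally,

$$
\sum_hb_h\ge\int_0^p\frac{\mathrm dx}{p\eta+2\kappa x}=\frac{\log(1+2\kappa/\eta)}{2\kappa}.\qquad∎
$$

### *Proof of Theorem* 1

*Reduction to uniform $P$.* Almost surely $\check\Phi$ has $d=\min(n,p)$ distinct nonzero eigenvalues. Indeed, failure is equivalent to the vanishing of a rational function of $Y$, so it suffices to exhibit one configuration with this property. Take $d$ unit vectors whose Gram matrix is tridiagonal with off-diagonal entries $1/2$; its eigenvalues are $1+\cos\{i\pi/(d+1)\}$ for $i=1,\dots,d$. Then append $n-d$ copies of the leading eigenvector of the sum of their outer products.

Thus only the signs of the columns of $P$ and the null-space basis are free. Signs do not affect $\Psi$. If $c>1$, the null-space basis is already uniform. If $c\le1$, redrawing it changes at most $\max(p-n,0)=o(p)$ of the $a_i$, and so changes the losses (2) by $o(p)$. In proving (i), and in bounding $\liminf p^{-1}L(\Sigma_p,\Sigma_{\mathrm{Ideal}})$ from below, we may therefore take $P$ as in Lemma 2. We work on the event of probability one on which Lemma 1 holds and Lemma 2 holds for $\eta=1,1/2,1/3,\dots$.

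*The benchmark is nearly diagonal in each basis $Q_j$.* Let $G_j=\pi_{Q_j}(\Psi)$. We claim that

$$
\|\Psi-G_j\|_{\mathrm F}=o(p^{1/2}). \tag{A4}
$$

If symmetric matrices $N$ and $N'$ have orthonormal eigenpairs $(\alpha_i,u_i)$ and $(\beta_k,v_k)$, then

$$
\|f(N)-f(N')\|_{\mathrm F}^2=\sum_{i,k}\{f(\alpha_i)-f(\beta_k)\}^2(u_i^{\mathrm T}v_k)^2.
$$

A Lipschitz function thus keeps its Lipschitz constant when applied to symmetric matrices in the Frobenius norm. Take $f$ from Lemma 3. Since $f(\tilde\Phi_1^{(j)})$ is diagonal in the basis $Q_j$,

$$
\|\Psi-G_j\|_{\mathrm F}\le\|\Psi-f(\tilde\Phi_1^{(j)})\|_{\mathrm F}\le\|\Psi-f(\check\Phi)\|_{\mathrm F}+\frac K\eta\|\check\Phi-\tilde\Phi_1^{(j)}\|_{\mathrm F}.
$$

The last term is $o(p^{1/2})$ by Lemma 1, and $\|\Psi-f(\check\Phi)\|_{\mathrm F}^2\le K\sum_i|a_i-f(\lambda_i)|$. Lemma 2 gives $\mathcal E_\eta\le K^3np+o(p^2)$, so Lemma 3 yields

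$$
\limsup p^{-1}\|\Psi-G_j\|_{\mathrm F}^2\le K\left\{\frac{2\kappa K^3}{c\log(1+2\kappa/\eta)}\right\}^{1/2}.
$$

Letting $\eta\to0$ proves (A4).

*Part* (i). The number $\theta$ and the eigenvalues of $\Psi$, $\Psi_j$, $\bar\Psi$ and $G_j$ lie in $[K^{-1},K]$. By Lemma 1, $\hat\Sigma$ is eventually positive definite, and $L(\Sigma_p,\hat\Sigma)=L(\theta\Phi,\theta\bar\Psi)+o(p)$ for both losses. It remains to prove that $L(\Phi,\bar\Psi)\le L(\Phi,\Psi)+o(p)$.

Among matrices diagonal in the basis $Q_j$, the nearest to $\Phi$ is $\Psi_j$. Hence, by (A4),

$$
\|\bar\Psi-\Phi\|_{\mathrm F}\le\max_j\|\Psi_j-\Phi\|_{\mathrm F}\le\max_j\|G_j-\Phi\|_{\mathrm F}\le\|\Psi-\Phi\|_{\mathrm F}+o(p^{1/2}).
$$

Squaring settles the Frobenius loss.

For the inverse Stein loss, note that $\operatorname{tr}(\Phi\Psi^{-1})=\operatorname{tr}(\Phi\Psi_j^{-1})=p$. The map $N\mapsto\operatorname{tr}(\Phi N^{-1})$ is convex on positive-definite matrices, since $x^{\mathrm T}N^{-1}x=\sup_u(2u^{\mathrm T}x-u^{\mathrm T}Nu)$. Therefore $\operatorname{tr}(\Phi\bar\Psi^{-1})\le p$. Using $\log x\le x-1$, we obtain

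$$
\begin{aligned}
L(\Phi,\bar\Psi)-L(\Phi,\Psi)&\le\log\det(\Psi^{-1}\bar\Psi)\le\operatorname{tr}\{\Psi^{-1}(\bar\Psi-\Phi)\}\\
&=\frac1M\sum_{j=1}^M\operatorname{tr}\{(\Psi^{-1}-G_j^{-1})(\Psi_j-\Phi)\}.
\end{aligned}
$$

The equality holds because $\Psi_j-\Phi$ is orthogonal to every matrix diagonal in the basis $Q_j$. The last expression is $o(p)$ by (A4), since $\|\Psi^{-1}-G_j^{-1}\|_{\mathrm F}\le K^2\|\Psi-G_j\|_{\mathrm F}$ and $\|\Psi_j-\Phi\|_{\mathrm F}\le Kp^{1/2}$.

*Part* (ii). Each ideal loss lies between two positive constant multiples of $\|\Phi-\Psi\|_{\mathrm F}^2$. For the inverse Stein loss, this is because it equals $\sum_i(\mu_i-1-\log\mu_i)$, where the $\mu_i\in[K^{-2},K^2]$ are the eigenvalues of $\Psi^{-1/2}\Phi\Psi^{-1/2}$. That sum is comparable to $\sum_i(\mu_i-1)^2=\|\Psi^{-1/2}(\Phi-\Psi)\Psi^{-1/2}\|_{\mathrm F}^2$.

By orthogonality,

$$
\|\Phi-I_p\|_{\mathrm F}^2=\|\Phi-\Psi\|_{\mathrm F}^2+\|\Psi-I_p\|_{\mathrm F}^2. \tag{A5}
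$$

The $a_i$ have average one, so Lemma 2 with $\eta=1$ gives

$$
2p\|\Psi-I_p\|_{\mathrm F}^2=\sum_{i,k}(a_i-a_k)^2\le(1+\kappa)\mathcal E_1\le(1+\kappa)K^2np^{1/2}\|\Phi-\Psi\|_{\mathrm F}+o(p^2).
$$

If $\|\Phi-\Psi\|_{\mathrm F}^2$ were $o(p)$ along a subsequence, both terms on the right of (A5) would be $o(p)$ along it, contrary to the hypothesis. Hence $\liminf p^{-1}L(\Sigma_p,\Sigma_{\mathrm{Ideal}})>0$. Part (i) now gives $L(\Sigma_p,\hat\Sigma)\le\{1+o(1)\}L(\Sigma_p,\Sigma_{\mathrm{Ideal}})$, as required.

*Part* (iii). Let $H$ be the limiting distribution of the eigenvalues of $\Phi$. As these are bounded, $p^{-1}\|\Phi-I_p\|_{\mathrm F}^2\to\int(x-1)^2\,\mathrm dH(x)$. Identity (A5) and the comparison of losses above hold for every $P$. If the limit were zero, they would make the ideal loss $o(p)$ for every outcome, which is excluded. The limit is therefore positive, and (ii) applies. ∎
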